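# A Tight Lower Bound for Linear Contextual Bandits without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a linear contextual bandit policy cannot be minimax optimal if it judges its actions by a single ridge regression on all of the data. In dimension $d$, with $d$ actions per round fixed in advance, every such policy has worst-case regret $\Omega(d^{3/4}\sqrt n)$, whereas sample splitting gives $\tilde O(\sqrt{dn})$. The class contains LinUCB and linear Thompson sampling under any tuning of their exploration, so this confirms a suggestion of Lattimore (2023) that a device for creating independence is necessary. The exponent is exact. We give a Boltzmann policy on a single regression with regret $\tilde O(d^{3/4}\sqrt n)$, improving on the $\tilde O(d\sqrt n)$ previously known for the class.

## 1. Introduction

A learner plays for $n$ rounds. In round $t$ it is shown a list $\mathcal A_t=(x_{ta})_a$ of at most $k$ vectors in the unit ball of $\mathbb R^d$. It picks an index $A_t$ and receives

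$$y_t=\langle X_t,\theta_\star\rangle+\eta_t,\qquad X_t=x_{tA_t},$$

where $\|\theta_\star\|\le1$ and the $\eta_t$ are independent standard Gaussians. The action sets are *oblivious* if they are fixed before play begins, though still revealed one at a time. They are *adaptive* if they may depend on the past.

Given $\lambda>0$, let $D_t=\lambda\mathbb 1+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t=D_t^{-1}\sum_{s\le t}X_sy_s$. The ridge regression describes the current actions by a mean vector and a covariance matrix,

$$\mu_{ta}=\langle x_{ta},\hat\theta_{t-1}\rangle,\qquad(\Sigma_t)_{ab}=x_{ta}^\top D_{t-1}^{-1}x_{tb}.$$

We call a policy **pooled** if, for some $\lambda>0$ chosen before play, the law of $A_t$ depends on the current list $\mathcal A_t$ only through $(\mu_t,\Sigma_t)$. It may depend arbitrarily on $n,d,k$, on its own randomisation, and on the whole history, including all earlier action sets.

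The following policies are pooled, and remain so under any data-driven choice of widths or exploration rates:

- LinUCB (Abbasi-Yadkori et al., 2011);
- linear Thompson sampling (Agrawal and Goyal, 2013);
- frequentist information-directed sampling (Kirschner and Krause, 2018);
- SquareCB with ridge predictions (Foster and Rakhlin, 2020).

**Performance measure** Let $r_{ta}=\langle x_{ta},\theta_\star\rangle$. The regret is

$$\mathfrak R_n=\mathbb E\Big[\sum_{t=1}^n\big(\max_ar_{ta}-r_{tA_t}\big)\Big].$$

For oblivious action sets the minimax regret is $\sqrt{dn}$ up to logarithmic factors (Auer, 2002; Chu et al., 2011; Li et al., 2019). The policies in these works divide the rounds among several regressions, so that no regression's rewards influence its own design. The best general bound that we know for a pooled policy is $\tilde O(\sqrt{\min(k,d)\,dn})$.

Our contribution is to determine how much of this gap is real. The table gives the minimax regret for $k=d$ and $n\ge d^3$, up to logarithmic factors.

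| Action sets | All policies | Pooled policies |
|---|---|---|
| oblivious | $d^{1/2}\sqrt n$ (Auer, 2002; Chu et al., 2011) | $d^{3/4}\sqrt n$ (Theorems 1 and 4) |
| adaptive | $d^{3/4}\sqrt n$ (Jin, 2026) | $d\sqrt n$ (Theorem 3 and LinUCB) |

The last column is unchanged for any $k\ge d$ that is polynomial in $n$.

**Motivation and related work** Lattimore (2023) showed that an adversary who chooses one covariate adaptively can inflate the error of a linear functional by $\sqrt d$ standard errors. Khamaru et al. (2021) give a discrete-time bound, and Hu and Simchi-Levi (2026) treat kernels. These results rule out one way of analysing LinUCB. They do not imply a regret lower bound, because with oblivious action sets the only source of adaptivity is the learner, who might avoid the harmful designs.

Lattimore's paper closes with two speculations. One is that some mechanism for independence may be essential in contextual problems. The other, made for fixed action sets, is that better regret bounds might follow from showing that the design is nearly deterministic. Our lower bound proves the first for pooled policies. Our upper bound carries out the second programme for a new policy and arbitrary oblivious action sets.

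The earlier negative results that we know concern particular algorithms. Hamidi and Bayati (2020) use the bias of the ridge estimator to defeat Thompson sampling without posterior inflation. Xu (2026) separates one calibration of LinUCB from the minimax rate when the dimension equals the horizon, and leaves $d=o(n)$ open. See also Ben Yahmed et al. (2026) on whether LinUCB needs valid confidence sets.

We borrow several ideas.

- Bandit sample means are known to be biased (Nie et al., 2018). That accuracy forces correlation with the noise is the fingerprinting principle (Bun et al., 2014).
- Our hiding step is the clone argument of Feldman et al. (2021).
- Nearly deterministic designs go back to Lai and Wei (1982). They have been established asymptotically for UCB (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024) and for regularised policies (Praharaj and Khamaru, 2025).
- Action-dependent temperatures appear in Cesa-Bianchi et al. (2017), and bonuses proportional to the variance of an estimate appear in Lee and Oh (2025).

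**Notation** We write $\mathbb 1$ for the identity and $\|x\|_A^2=x^\top Ax$. Matrix norms are operator norms. The letters $c,C$ denote positive universal constants that may change between lines. Let $\ell=\log(3ndk)$, and let $\tilde O$ hide powers of $\ell$. We abbreviate $v_{ta}=(\Sigma_t)_{aa}$, which is at most $1/\lambda$.

For $a,b\ge0$ let $\chi(a,b)=(a-b)^2/(a+b)$, with $0/0=0$. This lies between $(\sqrt a-\sqrt b)^2$ and twice that quantity, so

$$\chi(a,a'')\le4\chi(a,a')+4\chi(a',a'').\tag{1}$$

## 2. Construction

Fix a pooled policy with ridge parameter $\lambda$, and assume $n\ge d^3$. Let $\epsilon$ and $K$ be the universal constants of Lemma 2 below. Set

$$m=\lfloor d/4\rfloor,\quad q=\min(k,m),\quad N=\Big\lfloor\frac n{8q}\Big\rfloor,\quad H=\Big\lfloor\frac n{16m}\Big\rfloor,\quad L=q^{1/4},\quad\Delta=\frac{c_0}L\sqrt{\frac{qd}n},$$

where $c_0\le1$ is a small constant. Take orthonormal vectors $b_1,\dots,b_m,e_1,f_1,\dots,e_q,f_q$. The parameter is random:

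$$\theta_\star=\varphi+\Delta\sum_{j=1}^qf_j,\qquad\varphi=\sum_{i=1}^m\varphi_ib_i,\qquad\varphi_i\sim\mathcal N(0,\tau^2)\text{ independently}.$$

We choose $\tau^2\in\{L^2/H,\,4L^2/H\}$ so that $|\tau^{-2}-\lambda|\ge\tau^{-2}/2$. At least one of the two values has this property. Define

$$\kappa=\frac{\tau^{-2}-\lambda}{H+\lambda},\qquad R=2mH\tau\sqrt{2/\pi}=\Theta(L\sqrt{dn}),\qquad\alpha=\frac{N\Delta}{\kappa R}.$$

Considering $\lambda\le2H$ and $\lambda>2H$ separately shows that $1/(24L^2)\le|\kappa|\le1$. Hence $|\alpha|\le Cc_0/\sqrt q$, and we can fix $c_0$ so that

$$|\alpha|\le1/2,\qquad4mH\alpha^2\le\epsilon N/2.\tag{2}$$

Identify the span of $(e_j,f_j)$ with $\mathbb R^2$ and call it *plane $j$*. Let $\nu_\star$ be uniform on the disc of radius $\epsilon$ about $(1/2,1/2)$. Let $\nu_\circ$ be uniform on the disc of radius $1/8$ about $(1/\sqrt2,0)$. There are three phases.

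1. Each $e_j$ and each $f_j$ is offered $N$ times as the only action.
2. For each $i\le m$, the pair $\alpha e_1\pm b_i/2$ is offered $4H$ times.
3. For $n_3=\lfloor\epsilon qN/(32K)\rfloor$ rounds, one action is drawn from each plane and the $q$ actions are listed in uniformly random order. The action in plane 1 has law $\nu_\star$ and the others have law $\nu_\circ$. All draws are independent.

Each phase takes at most $n/4$ rounds, and the remaining rounds offer only the zero vector. The action sets can all be drawn before play and are independent of $\theta_\star$.

In the third phase, the action in plane 1 has mean at least $3\Delta/8$ and every other action has mean at most $\Delta/8$. A correct regression would reveal this. But we will show that any policy that collects most of the reward $R$ available in the second phase biases its own estimate of $\langle e_1,\theta_\star\rangle$ by order $\sqrt d/L$ standard errors. The good action then looks like all the others. The policy therefore loses order $L\sqrt{dn}$ in the second phase or order $\sqrt{qdn}/L$ in the third, and $L=q^{1/4}$ balances the two.

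**Theorem 1** *There are universal constants $c,C>0$ such that the following holds whenever $\min(k,d)\ge C$ and $n\ge d^3$. For every pooled policy there are oblivious action sets and a parameter with $\|\theta_\star\|\le1$ for which*

$$\mathfrak R_n\ge c\min(k,d)^{1/4}\sqrt{dn}.$$

The next lemma says in what sense the actions look alike. For a positive definite $2\times2$ matrix $P$ and $s\in\mathbb R^2$, define

$$F_{P,s}(x)=(x^\top P^{-1}s,\;x^\top P^{-1}x).$$

Let $s_\star=(-1,1)$ and $s_\circ=(0,1)$. Say that $(P,s)$ is *close to* $s'$ if $\|P-\mathbb 1\|\le\epsilon$ and $\|s-s'\|\le\epsilon$.

**Lemma 2** *There are universal constants $\epsilon\in(0,1/8)$ and $K\ge1$ such that, whenever $(P,s)$ is close to $s_\star$ and $(P',s')$ is close to $s_\circ$,*

$$\nu_\star\circ F_{P,s}^{-1}\le K\,\nu_\circ\circ F_{P',s'}^{-1}.$$

The proof is in Appendix B.

**Adaptive action sets** An adversary who sees the rewards can create the bias without the learner's help. This allows $L=1$.

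**Theorem 3** *Under the conditions of Theorem 1, for every pooled policy there are adaptive action sets and a parameter with $\|\theta_\star\|\le1$ for which $\mathfrak R_n\ge c\sqrt{\min(k,d)\,dn}$.*

## 3. Proof of Theorems 1 and 3

We first compute the bias, then show that it hides the good action, and finally show that it survives the third phase. Throughout, $o(1)$ denotes a quantity that vanishes as $\min(k,d)\to\infty$, uniformly in $n\ge d^3$ and in the policy. Note that $N\Delta^2\ge c\sqrt d$.

It suffices to bound the regret averaged over the construction. Indeed, $q\Delta^2\le1/16$, $m\tau^2=o(1)$ and $\tau^2\le C/\sqrt n$. Gaussian concentration then gives $\mathbb P(\|\theta_\star\|>1)\le e^{-c\sqrt n}$. Since the regret is at most $2n\|\theta_\star\|$, parameters outside the unit ball contribute $o(1)$ to the average.

We may also assume that the average regret is at most $\epsilon R/100$, because $R$ has the order claimed in Theorem 1.

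**Step 1: Reward forces bias** The design matrix is block diagonal. One block contains plane 1 and the vectors $b_i$, and every other plane is its own block. Eliminating the $b_i$ coordinates from the normal equations leaves a $2\times2$ matrix $P_j$ and a vector $s_j$ for each plane. An action $x$ in plane $j$ has predicted mean and variance $F_{P_j,s_j}(x)$, and actions in different planes have zero covariance. Playing $x$ in the third phase with reward $y$ adds $xx^\top$ to $P_j$ and $xy$ to $s_j$.

We compute these statistics at the end of the second phase. Write the action played in a round of that phase as $\alpha e_1+z_t$. Summing over the phase, let

$$u=\sum_tz_t,\qquad Z=\sum_tz_ty_t.$$

Whatever the policy does, $\sum_tz_tz_t^\top$ equals $H\mathbb 1$ on the span of the $b_i$, and $\|u\|^2\le4mH^2$. Every $P_j$ equals $(\lambda+N)\mathbb 1$, except that the first diagonal entry of $P_1$ has the additional term

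$$\alpha^2\Big(4mH-\frac{\|u\|^2}{H+\lambda}\Big)\in[0,\epsilon N/2].\tag{3}$$

The first coordinate of $s_1$ is

$$(s_1)_1=\xi+\alpha\langle u,\varphi\rangle-\frac{\alpha\langle u,Z\rangle}{H+\lambda},$$

where $\xi=\sum_t\langle X_t,e_1\rangle\eta_t$ is summed over the first two phases. By (2), $\mathbb E[\xi^2]\le2N$.

Given the history, $\varphi$ is Gaussian with mean $\bar\varphi=Z/(H+\tau^{-2})$ and covariance $(H+\tau^{-2})^{-1}\mathbb 1$ on the span of the $b_i$. Since $Z/(H+\lambda)=(1+\kappa)\bar\varphi$ and $\alpha\kappa=N\Delta/R$,

$$(s_1)_1=-N\Delta\,\frac{\langle u,\varphi\rangle}R+\alpha(1+\kappa)\langle u,\varphi-\bar\varphi\rangle+\xi.\tag{4}$$

The vector $u$ is determined by the history, so the middle term has second moment at most $16mH\alpha^2\le N$.

The quantity $\langle u,\varphi\rangle$ is the total mean reward collected in the second phase. The best possible total is $2H\sum_i|\varphi_i|$, which has mean $R$ and standard deviation at most $R/\sqrt m$. Our assumption on the regret therefore gives

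$$\mathbb E\,|\langle u,\varphi\rangle-R|\le(\epsilon/100+o(1))R.\tag{5}$$

Let $\zeta_1=s_1-N\Delta s_\star$, and let $\zeta_j=s_j-N\Delta s_\circ$ for $j\ge2$. Apart from the first coordinate of $\zeta_1$, every coordinate of these vectors has law $\mathcal N(0,N)$. Hence (4) and (5) give

$$\mathbb E\|\zeta_1\|\le(\epsilon/100+o(1))N\Delta,\qquad\mathbb E\|\zeta_j\|=o(1)N\Delta\quad(j\ge2).\tag{6}$$

This step did not use that the policy is pooled.

**Step 2: Bias hides the good action** Call plane $j$ *nominal* if $(P_j/(\lambda+N),\,s_j/(N\Delta))$ is close to $s_\star$ when $j=1$, or close to $s_\circ$ when $j\ge2$. Call a round of the third phase *hidden* if, at its start, plane 1 and at least $q/2$ other planes are nominal. This property is determined by the history. We claim that in a hidden round

$$\mathbb P(\text{plane 1 is played}\mid\text{history})\le2K/q.\tag{7}$$

Since $\Sigma_t$ is diagonal, the policy sees only a randomly ordered list of independent pairs $(\mu_{ta},v_{ta})$. Let $Q_j$ be the conditional law of the pair from plane $j$. The normalisation above rescales all pairs in the same way. So Lemma 2 lets us write $Q_j=K^{-1}Q_1+(1-K^{-1})Q_j'$ for each nominal $j\ge2$, where $Q_j'$ is a probability measure.

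Generate the pairs from these mixtures, and call $j$ a clone if the first component is used. Reveal the set of positions occupied by plane 1 and the clones, without saying which is which. Given this set and all the pairs, the position of plane 1 is uniform on the set.

If $g\ge q/2$ other planes are nominal, the number $M$ of clones is binomial with parameters $g$ and $1/K$. The probability in (7) is therefore at most $\mathbb E[1/(1+M)]\le K/(g+1)$, as claimed.

**Step 3: The bias persists** Call plane $j$ *sound* if both of the following hold:

- $\|\zeta_j\|\le\epsilon N\Delta/4$;
- every partial sum of $X_t\eta_t$ over its first $N$ plays in the third phase has norm at most $\epsilon N\Delta/4$.

By Doob's inequality, the second condition fails with probability at most $16/(\epsilon^2N\Delta^2)=o(1)$. Together with (6) and Markov's inequality, this shows that with probability at least $7/8$, plane 1 is sound and at most $q/8$ planes are unsound.

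Each play changes $P_j$ by at most 1 and, noise aside, changes $s_j$ by at most $\Delta$. In view of (3), a sound plane is nominal as long as it has been played at most $\epsilon N/2$ times in the third phase. At most $2n_3/(\epsilon N)\le q/16$ planes ever exceed this number.

Count the plays of plane 1 in the third phase that precede the first round that is not hidden. By (7) the expected count is at most $2Kn_3/q\le\epsilon N/16$. So with probability at least $7/8$ the count is at most $\epsilon N/2$.

Suppose both events occur, which has probability at least $3/4$. At a first round that is not hidden, plane 1 would be nominal, and so would at least $q-1-q/8-q/16\ge q/2$ others. This is a contradiction, so every round of the phase is hidden.

Plane 1 is then played at most $\epsilon N/2$ times, which is at most $n_3/2$ for large $q$. Every other play costs at least $\Delta/4$. The average regret is therefore at least

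$$\frac34\cdot\frac{n_3}2\cdot\frac\Delta4\ge\frac{c\sqrt{qdn}}L.\tag{8}$$

Substituting $L=q^{1/4}$ proves Theorem 1. ∎

**Proof of Theorem 3** Take $L=1$, and in the second phase offer only one of the two actions $\alpha e_1\pm b_i/2$. For each $i$, alternate the signs during the first $2H$ rounds. During the last $2H$ rounds use the sign of $Z_i'$, the sum of $\langle z_t,b_i\rangle y_t$ over the first $2H$.

Then $\langle u,\varphi\rangle=H\sum_i\varphi_i\operatorname{sign}(Z_i')$. The pairs $(\varphi_i,Z_i')$ are independent centred Gaussian vectors with correlation at least $1/\sqrt3$. Redefine $R=\mathbb E\langle u,\varphi\rangle$. This does not depend on $\alpha$ and is still $\Theta(L\sqrt{dn})$, so (2) holds for small enough $c_0$.

The standard deviation of $\langle u,\varphi\rangle$ is at most $\sqrt mH\tau=o(1)R$. Thus (5) holds with no assumption on the regret. The posterior of $\varphi$ has the same form, and the rest of the proof gives (8) with $L=1$. ∎

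## 4. A matching policy

Identity (4) suggests that a good pooled policy should react only weakly to its estimates. For large universal constants $C_1,C_2$, set

$$\lambda=C_1\sqrt d\,\ell^3,\qquad\beta=C_2\sqrt\lambda,\qquad\gamma=\beta\sqrt{n/d},\qquad T_{ta}=\gamma\,(d/n+v_{ta}).$$

The policy samples $A_t$ from the probability vector $p_t$ that maximises

$$\sum_ap_a\big[\mu_{ta}+T_{ta}(4\ell^2+1-\log p_a)\big]\quad\text{subject to }p_a\ge\frac1{nk}\text{ for all }a.\tag{9}$$

Explicitly,

$$p_{ta}=\max\Big\{\frac1{nk},\ \exp\Big(4\ell^2+\frac{\mu_{ta}-z}{T_{ta}}\Big)\Big\},$$

where the scalar $z$ makes the probabilities sum to one. This is Boltzmann exploration in which both the temperature and the bonus of an action are affine in its variance. The policy is pooled.

**Theorem 4** *For all oblivious action sets and all $\|\theta_\star\|\le1$, the policy (9) satisfies $\mathfrak R_n\le Cd^{3/4}\sqrt n\,\ell^{9/2}$.*

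We compare the policy with a deterministic reference run that knows $\theta_\star$. Let $\bar D_0=\lambda\mathbb 1$ and $\bar v_{ta}=\|x_{ta}\|^2_{\bar D_{t-1}^{-1}}$. Let $\bar p_t$ solve (9) with $(r_{ta},\bar v_{ta})$ in place of $(\mu_{ta},v_{ta})$, and set

$$\bar D_t=\bar D_{t-1}+\sum_a\bar p_{ta}x_{ta}x_{ta}^\top.$$

A small discrepancy between the two designs changes the bonuses, which changes the designs again. The next lemma shows that this feedback cannot amplify discrepancies when the bonus is linear in the variance. Write

$$J_{ta}=\frac{(v_{ta}-\bar v_{ta})^2}{\max(v_{ta},\bar v_{ta})}.$$

**Lemma 5** *Let $\lambda\ge2$. With probability at least $1-1/n$, for all $t\le n$,*

$$\sum_{s\le t}\sum_a\Big[(p_{sa}-\bar p_{sa})(v_{sa}-\bar v_{sa})+\tfrac18(p_{sa}+\bar p_{sa})J_{sa}\Big]\le\frac{20d\ell}\lambda.$$

**Proof** The potential

$$\Phi_t=\operatorname{tr}(D_t^{-1}\bar D_t)+\operatorname{tr}(\bar D_t^{-1}D_t)-2d$$

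is nonnegative, and $\Phi_0=0$. If $U\succeq\lambda\mathbb 1$ and $0\preceq X\preceq\mathbb 1$, then

$$(U+X)^{-1}\preceq U^{-1}-(1-1/\lambda)U^{-1}XU^{-1}.$$

Consequently, for positive semidefinite $W$ and $Y$,

$$\operatorname{tr}\big((U+X)^{-1}(W+Y)\big)-\operatorname{tr}(U^{-1}W)\le\operatorname{tr}(U^{-1}Y)-(1-1/\lambda)\operatorname{tr}(XU^{-1}WU^{-1}).$$

Apply this to both traces in $\Phi_s$. For any action $x$ in round $s$, Cauchy–Schwarz gives

$$x^\top D_{s-1}^{-1}\bar D_{s-1}D_{s-1}^{-1}x\ge v^2/\bar v\ge2v-\bar v+J,$$

and the same holds with the two runs exchanged. Writing $\xi_s=v_{sA_s}-\bar v_{sA_s}+J_{sA_s}/4$, we obtain

$$\frac{\Phi_s-\Phi_{s-1}}2\le-\xi_s-\sum_a\bar p_{sa}\Big(\bar v_{sa}-v_{sa}+\frac{J_{sa}}4\Big)+\frac1\lambda\Big(v_{sA_s}+\sum_a\bar p_{sa}\bar v_{sa}\Big).$$

Summing and using Lemma 9(a) in Appendix A,

$$\sum_{s\le t}\Big[\xi_s+\sum_a\bar p_{sa}(\bar v_{sa}-v_{sa}+J_{sa}/4)\Big]\le4d\ell/\lambda.\tag{10}$$

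Next, $|\xi_s|\le2/\lambda$ and $\xi_s^2\le2J_{sA_s}/\lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\big[e^{-\lambda\xi_s/16}\mid\text{history}\big]\le\exp\Big(-\frac\lambda{16}\sum_ap_{sa}(v_{sa}-\bar v_{sa}+J_{sa}/8)\Big).$$

By Ville's inequality, with probability at least $1-1/n$, for all $t$,

$$\sum_{s\le t}\sum_ap_{sa}(v_{sa}-\bar v_{sa}+J_{sa}/8)\le\sum_{s\le t}\xi_s+16\ell/\lambda.$$

Combining this with (10) completes the proof. ∎

The second ingredient turns closeness to a deterministic run into a confidence bound. Define

$$\mathcal E_t=\sum_{s\le t}\sum_a\chi(p_{sa},\bar p_{sa})\,v_{sa}.$$

For an arbitrary policy, $\mathcal E_t$ may be of order $d$. For ours it will be $O(\sqrt d)$.

**Proposition 6** *There is a universal constant $C$ with the following property. Let the action sets be oblivious, let $(\bar p_t)$ be any deterministic probability vectors, and suppose that $\rho\ge1$ and $\lambda\ge C\rho\ell^3$. For any policy with sampling distributions $(p_t)$, with probability at least $1-1/n$, every $t$ with $\mathcal E_t\le\rho$ satisfies*

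$$|\langle x,\hat\theta_t-\theta_\star\rangle|\le C\sqrt{\lambda+d\ell/\lambda}\;\|x\|_{D_t^{-1}}\qquad\text{for all }x\in\mathcal A_1\cup\dots\cup\mathcal A_n.$$

The proof is in Section 5.

**Proof of Theorem 4** Work on the events of Lemma 5, Lemma 9(b) and Proposition 6, the last with $\rho=C_0\sqrt d$ for a constant $C_0$ identified below. They fail with probability at most $5/n$, which contributes at most 10 to the regret. We show by induction that in every round $s$,

$$|\mu_{sa}-r_{sa}|\le\beta\sqrt{v_{sa}}\le T_{sa}/2\qquad\text{for all }a.\tag{11}$$

The second inequality always holds by the AM–GM inequality. The first holds for $s=1$ because $\beta\ge\sqrt\lambda$. Suppose that (11) holds for all $s\le t$.

**Step 1: Stability** Fix $s\le t$ and drop the indices. The gradient of (9) at $p$ has coordinates

$$G=\mu+T\big(4\ell^2+\log(1/p)\big).$$

Define $\bar T$ and $\bar G$ in the same way for the reference run. Adding the two first-order optimality conditions gives $\sum_a(p-\bar p)(G-\bar G)\ge0$. That is,

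$$0\le\sum_a\Big[(p-\bar p)(\mu-r)+4\gamma\ell^2(p-\bar p)(v-\bar v)+(p-\bar p)\Big(T\log\frac1p-\bar T\log\frac1{\bar p}\Big)\Big].\tag{12}$$

Let $T^+=\max(T,\bar T)$ and $\chi=\chi(p,\bar p)$. Both logarithms lie in $[0,\ell]$, so the last bracket differs from $T^+\log(\bar p/p)$ by at most $\gamma\ell|v-\bar v|$. Also $(p-\bar p)\log(p/\bar p)\ge2\chi$. The third term in (12) is therefore at most

$$-2T^+\chi+\gamma\ell\,|p-\bar p|\,|v-\bar v|\le-\tfrac32T^+\chi+\tfrac12\gamma\ell^2(p+\bar p)J.$$

For the first term there are two cases.

- If $\bar p>3p$, then $|p-\bar p|\le2\chi$, and (11) bounds the term by $T^+\chi$.
- Otherwise $|p-\bar p|\le2\sqrt{p\chi}$, and the term is at most $\gamma(d/n)\chi+\gamma p(\mu-r)^2/\beta^2$.

By (11) and $\beta^2\ge\lambda$, we have $(\mu-r)^2/\beta^2\le\min(1,(\mu-r)^2)/\lambda$. So in both cases the first term is at most

$$T^+\chi+(\gamma/\lambda)\,p\min\big(1,(\mu-r)^2\big).$$

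Substitute these bounds into (12), sum over $s\le t$ and use $T^+\ge\gamma v$. Lemmas 5 and 9(b) give

$$\frac{\mathcal E_t}2\le\frac{C(\lambda+d\ell)}\lambda+4\ell^2\cdot\frac{20d\ell}\lambda.$$

Since $\lambda\ge\sqrt d\,\ell^3$, we have $\mathcal E_t\le C_0\sqrt d$ for a constant $C_0\ge1$ that does not depend on $C_1\ge2$ or $C_2\ge1$.

**Step 2: Concentration** Choose $C_1$ large enough that Proposition 6 applies with $\rho=C_0\sqrt d$. Since $d\ell/\lambda\le\lambda$, its conclusion is (11) for round $t+1$ once $C_2$ is large enough. This completes the induction.

**Step 3: Regret** Let $p_t^\star$ put mass $1/(nk)$ on every action except an optimal one, which receives the rest. By (11), $r_{ta}\le G_{ta}\le r_{ta}+6\ell^2T_{ta}$. First-order optimality gives

$$\max_ar_{ta}-\frac2n\le\langle p_t^\star,G_t\rangle\le\langle p_t,G_t\rangle\le\langle p_t,r_t\rangle+6\ell^2\sum_ap_{ta}T_{ta}.$$

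By Lemma 9(b), $\sum_{t,a}p_{ta}T_{ta}\le C\gamma d\ell$. Hence

$$\mathfrak R_n\le C\beta\ell^3\sqrt{dn}\le Cd^{3/4}\sqrt n\,\ell^{9/2}.\qquad∎$$

## 5. Proof of Proposition 6

The condition $\mathcal E_t\le\rho$ does not make $D_t$ comparable to one deterministic matrix, since the design may be far from the reference in a few directions. We show that it is comparable to a member of a small deterministic family.

Index all the actions of all rounds by $i=(s,a)\in I$, so $|I|\le nk$. For $w\in[0,\infty)^I$ let $D(w)=\lambda\mathbb 1+\sum_iw_ix_ix_i^\top$.

**Lemma 7** *Let $\lambda,\rho\ge1$ and $\bar w\in[0,\infty)^I$, and define*

$$\mathcal W=\Big\{w\ge0:\ \sum_iw_i\le n,\ \ \sum_i\chi(w_i,\bar w_i)\|x_i\|^2_{D(w)^{-1}}\le2\rho\Big\}.$$

*There is a set $\mathcal C\subset\mathcal W$ of size at most $\exp(C\rho\ell^3)$ such that every $w\in\mathcal W$ has some $\tilde w\in\mathcal C$ with $D(\tilde w)/8\preceq D(w)\preceq8D(\tilde w)$.*

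The proof is in Appendix C.

Let $w^t$ have coordinates $p_{sa}$ for $s\le t$ and zero afterwards, and define $\bar w^t$ likewise. Put $W_t=D(w^t)$. Let $\mathcal W_t$ and $\mathcal C_t$ be the deterministic sets that Lemma 7 associates with $\bar w^t$.

**Step 1: Three events** Fix $t$ and $\tilde w\in\mathcal C_t$, and write

$$U=D(\tilde w),\quad z_i=U^{-1/2}x_i,\quad Y=U^{-1/2}(D_t-W_t)U^{-1/2},\quad\xi=U^{-1/2}\sum_{s\le t}X_s\eta_s.$$

Note that $\|z_i\|^2\le1/\lambda$. For $S\subset I$, let $\Pi_S$ be the orthogonal projection onto the span of $(z_i)_{i\in S}$. Let $\mathcal K$ be the set of $\zeta$ in the span of all the $z_i$ such that $|\langle z_i,\zeta\rangle|\le\|z_i\|$ for every $i$.

We claim that, outside an event of probability $(2d+2)e^{-c\lambda}$, the inequality $W_t\preceq8U$ implies all of the following:

(a) $\|Y\|\le1/16$, and hence $D_t\preceq9U$;

(b) $\|\Pi_S\xi\|^2\le C_3(|S|\ell+\lambda)$ for all $S\subset I$, where $C_3$ is universal;

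(c) $\|Y\zeta\|^2\le C(1+d/\lambda)$ for all $\zeta\in\mathcal K$.

For (a), $Y$ is a sum of martingale differences of norm at most $1/\lambda$. Its predictable variation is at most $U^{-1/2}W_tU^{-1/2}/\lambda$, so Fact 8 applies.

For (b), the usual exponential martingale shows that each fixed unit vector $e$ satisfies

$$\mathbb P(\langle e,\xi\rangle\ge x,\ D_t\preceq9U)\le e^{-x^2/18}.$$

There are at most $(nk)^j$ sets of size $j$, and the unit sphere of each span has a $1/2$-net of size at most $5^j$. Take $x^2=18(j\log(10nk)+\lambda)$ and sum over $j\ge1$.

For (c), fix $\|e\|\le1$ and $\zeta\in\mathcal K$, and let $h_s=\langle e,z_{sA_s}\rangle\langle z_{sA_s},\zeta\rangle$. Write $\mathbb E_s$ for expectation given the history before round $s$. Then $e^\top Y\zeta=\sum_{s\le t}(h_s-\mathbb E_sh_s)$. If $h_s'$ is a conditionally independent copy of $h_s$, Jensen's inequality and symmetry give, for all $\omega$,

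$$\mathbb E_se^{\omega(h_s-\mathbb E_sh_s)-\omega^2(h_s^2+\mathbb E_sh_s^2)}\le\mathbb E_se^{\omega(h_s-h_s')-\omega^2(h_s-h_s')^2/2}\le1.$$

When $W_t\preceq8U$ and $D_t\preceq9U$, we have $\sum_s(h_s^2+\mathbb E_sh_s^2)\le17/\lambda$. So the probability that these two inequalities hold and $e^\top Y\zeta\ge x$ is at most $e^{-\lambda x^2/68}$.

The unit ball and the symmetric convex body $\mathcal K$ each have a $1/2$-net of size at most $5^d$ in their own norm. Passing to these nets loses a factor of at most four in the supremum of a bilinear form. A union bound proves (c).

If the constant in the assumption $\lambda\ge C\rho\ell^3$ is large enough, then with probability at least $1-1/n$ the claim holds for all $t\le n$ and all $\tilde w\in\mathcal C_t$. We work on this event from now on.

**Step 2: Choosing the comparison matrix** We show by induction that every $t$ with $\mathcal E_t\le\rho$ satisfies $w^t\in\mathcal W_t$ and $D_t\preceq2W_t$. This is clear for $t=0$.

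Since $\mathcal E_t$ is nondecreasing, the induction hypothesis gives $D_{s-1}\preceq D_{t-1}\preceq2W_t$ for $s\le t$. Therefore $\|x_{sa}\|^2_{W_t^{-1}}\le2v_{sa}$, and $w^t\in\mathcal W_t$.

Choose $\tilde w\in\mathcal C_t$ with $U/8\preceq W_t\preceq8U$. Then (a) gives $D_t\preceq2W_t$, which completes the induction. It also gives $D_t\succeq U/16$. Finally, since $w^t$ and $\tilde w$ both lie in $\mathcal W_t$, inequality (1) gives

$$\sum_i\chi(w_i^t,\tilde w_i)\|z_i\|^2\le72\rho.\tag{13}$$

**Step 3: Splitting the error** Let $S$ maximise $\|\Pi_S\xi\|^2-2C_3|S|\ell$, and put $\zeta=\xi-\Pi_S\xi$. Comparing with the empty set and using (b) shows that $|S|\ell\le\lambda$. Hence $\|\Pi_S\xi\|^2\le2C_3\lambda$.

Adding an index $i$ to $S$ increases the squared projection by at least $\langle z_i,\zeta\rangle^2/\|z_i\|^2$. By maximality,

$$\langle z_i,\zeta\rangle^2\le2C_3\ell\|z_i\|^2\qquad\text{for all }i\in I.\tag{14}$$

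In particular $\zeta\in\sqrt{2C_3\ell}\,\mathcal K$.

Let $g=U^{-1/2}\zeta$. The normal equations give

$$U^{-1/2}D_t(\hat\theta_t-\theta_\star-g)=\Pi_S\xi-\lambda U^{-1/2}\theta_\star-Y\zeta+\sum_i(\tilde w_i-w_i^t)\langle z_i,\zeta\rangle z_i.$$

The first two terms have norm at most $C\sqrt\lambda$. By (c), the third has norm at most $C\sqrt{\ell+d\ell/\lambda}$. For the last, note that $\sum_i(\tilde w_i+w_i^t)z_iz_i^\top\preceq9\mathbb 1$. Cauchy–Schwarz, (13) and (14) then bound its squared norm by

$$9\sum_i\chi(w_i^t,\tilde w_i)\langle z_i,\zeta\rangle^2\le C\rho\ell.$$

Since $U/16\preceq D_t\preceq9U$ and $\rho\ell\le\lambda$, it follows that

$$\|\hat\theta_t-\theta_\star-g\|_{D_t}\le C\sqrt{\lambda+d\ell/\lambda}.$$

By (14), $|\langle x_i,g\rangle|\le C\sqrt\ell\,\|x_i\|_{D_t^{-1}}$ for every action. The two bounds together prove the proposition. ∎

## 6. Discussion

Sample splitting cannot be removed from the optimal algorithms by a sharper analysis or a better tuning of a pooled policy. With at least $d$ and at most polynomially many actions, it is worth a factor of $d^{1/4}$ up to logarithms. Several questions remain.

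**Scope of the lower bound** The bias in (4) affects every policy with small regret. Only its exploitation needs the policy to be pooled. Theorem 1 does not cover policies that weight their observations, consult an out-of-date regression, or otherwise inspect the raw coordinates of the current actions. It would be useful to know the weakest such freedom that recovers $\sqrt{dn}$.

**Few actions** For oblivious action sets with $k\ll d$ we do not have matching bounds. Up to logarithms, the minimax regret of pooled policies lies between $k^{1/4}\sqrt{dn}$ and $\min(k^{1/2},d^{1/4})\sqrt{dn}$. We expect the lower bound to be correct.

**Stochastic contexts** Our instance creates the bias before the good action first appears. It therefore does not settle the case of independent and identically distributed action sets. Lemma 5 and Proposition 6 remain valid there and may help to prove a better rate.

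## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *ICML*, 2013.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu. Boltzmann exploration done right. In *NeurIPS*, 2017.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

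D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In *NeurIPS*, 2021.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.

J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. In *COLT*, 2018.

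T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1):154–166, 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. In *ICLR*, 2025.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. In *AISTATS*, 2018.

S. Praharaj and K. Khamaru. Avoiding the price of adaptivity: Inference in linear contextual bandits via stability. arXiv preprint, 2025.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.

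J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

## Appendix A. Technical lemmas

**Fact 8 (Tropp, 2011)** *Let $Y$ be a finite sum of symmetric $d\times d$ martingale differences of norm at most $b$, and let $V$ be the sum of their conditional second moments. For all $x,\sigma>0$,*

$$\mathbb P\big(\|Y\|\ge x,\ \|V\|\le\sigma^2\big)\le2d\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).$$

The next lemma collects standard facts about online ridge regression.

**Lemma 9** *Let $\lambda\ge1$. In the notation of Section 4:*

*(a) $\sum_tv_{tA_t}\le2d\ell$ and $\sum_{t,a}\bar p_{ta}\bar v_{ta}\le2d\ell$.*

*(b) With probability at least $1-3/n$,*

$$\sum_{t,a}p_{ta}v_{ta}\le Cd\ell,\qquad\sum_{t,a}p_{ta}\min\big(1,(\mu_{ta}-r_{ta})^2\big)\le C(\lambda+d\ell).$$

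**Proof** A positive semidefinite $Z$ with trace at most one satisfies $\operatorname{tr}Z\le2\log\det(\mathbb 1+Z)$. Apply this to the normalised increments of $D_t$ and $\bar D_t$. The log determinants telescope to at most $d\log(1+n)$, which proves (a).

For (b), let $Q_t=\|\hat\theta_t-\theta_\star\|_{D_t}^2$, $\delta_t=\mu_{tA_t}-r_{tA_t}$ and $v_t=v_{tA_t}$. The Sherman–Morrison formula gives

$$Q_t-Q_{t-1}=\frac{2\delta_t\eta_t+v_t\eta_t^2-\delta_t^2}{1+v_t}.$$

By Cauchy–Schwarz and Gaussian integration over $\eta_t$, the conditional expectation of $e^{(Q_t-Q_{t-1})/8}$ is at most $e^{v_t/4-\delta_t^2/32}$. Since $Q_0\le\lambda$ and $Q_n\ge0$, with probability at least $1-1/n$,

$$\sum_t\delta_t^2\le4\lambda+8\sum_tv_t+32\log n.$$

Finally, adapted variables $h_t\in[0,1]$ satisfy $\mathbb E_te^{-h_t}\le e^{-\mathbb E_th_t/2}$, where $\mathbb E_t$ conditions on the history before round $t$. So $\sum_t\mathbb E_th_t\le2\sum_th_t+2\log n$ with probability at least $1-1/n$. Apply this to $v_t$ and to $\min(1,\delta_t^2)$. ∎

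## Appendix B. Proof of Lemma 2

Both $F_{\mathbb 1,s_\star}(1/2,1/2)$ and $F_{\mathbb 1,s_\circ}(1/\sqrt2,0)$ equal $(0,1/2)$. The first Jacobian has rows $(-1,1)$ and $(1,1)$. The second has rows $(0,1)$ and $(\sqrt2,0)$. Both are nonsingular.

By the inverse function theorem with parameters, there is a neighbourhood $O$ of $(0,1/2)$ contained in $F_{P',s'}(\operatorname{supp}\nu_\circ)$ for all $(P',s')$ sufficiently near $(\mathbb 1,s_\circ)$. These maps are uniformly Lipschitz on that support. Hence, on $O$, the measure $\nu_\circ\circ F_{P',s'}^{-1}$ dominates a fixed positive multiple of Lebesgue measure.

By the same theorem, if $\epsilon$ is small enough and $(P,s)$ is close to $s_\star$, then $F_{P,s}$ maps $\operatorname{supp}\nu_\star$ injectively into $O$, with Jacobian determinant bounded away from zero. For this fixed $\epsilon$, the measure $\nu_\star\circ F_{P,s}^{-1}$ is supported in $O$ and has uniformly bounded density. The ratio of the two density bounds gives $K$. ∎

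## Appendix C. Proof of Lemma 7

We lower the regularisation one factor of two at a time. At each stage we describe the large changes in the weights by sampling according to leverage, as in Spielman and Srivastava (2011).

Let $U_j(w)=2^j\lambda\mathbb 1+\sum_iw_ix_ix_i^\top$. Call a subset of $\mathcal W$ *$j$-tight* if $U_j(w)\preceq8U_j(w')$ for all its elements $w,w'$. The whole of $\mathcal W$ is $\lceil\log_2n\rceil$-tight.

It suffices to split any $(j+1)$-tight set into $\exp(C\rho\ell^2)$ sets that are $j$-tight. Repeating this down to $j=0$ and taking one element from each nonempty set proves the lemma.

Fix $\tilde w$ in a $(j+1)$-tight set, and put $U=U_j(\tilde w)$ and $z_i=U^{-1/2}x_i$. Every $w$ in the set satisfies $U/16\preceq U_j(w)\preceq16U$. By (1) and the definition of $\mathcal W$,

$$\sum_i\chi(w_i,\tilde w_i)\|z_i\|^2\le136\rho.$$

Let $B=\{i:w_i\notin[\tilde w_i/2,2\tilde w_i]\}$. On $B$ we have $|w_i-\tilde w_i|\le3\chi(w_i,\tilde w_i)$. Therefore

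$$\sum_{i\in B}|w_i-\tilde w_i|\,\|z_i\|^2\le\Lambda:=408\rho.$$

Define a random matrix $Z$ as follows. For each $i\in B$, with probability $|w_i-\tilde w_i|\|z_i\|^2/\Lambda$, it equals

$$\Lambda\operatorname{sign}(w_i-\tilde w_i)\,z_iz_i^\top/\|z_i\|^2.$$

With the remaining probability it is zero. Then

$$\mathbb EZ=E(w):=\sum_{i\in B}(w_i-\tilde w_i)z_iz_i^\top,\qquad\|Z\|\le\Lambda,\qquad\mathbb EZ^2\preceq17\Lambda\mathbb 1.$$

By Fact 8, the average of $M=\lceil C\rho\ell\rceil$ independent copies is within $1/64$ of $E(w)$ with positive probability. Label $w$ by one such average. The vectors $z_i$ do not depend on $w$, so there are at most $(2nk+1)^M\le\exp(C\rho\ell^2)$ labels.

Let $w^\circ$ equal $w$ on $B$ and $\tilde w$ elsewhere. Then $U_j(w)/2\preceq U_j(w^\circ)\preceq2U_j(w)$, and

$$U^{-1/2}U_j(w^\circ)U^{-1/2}=\mathbb 1+E(w)\succeq\mathbb 1/32.$$

If $w$ and $w'$ have the same label, then $\|E(w)-E(w')\|\le1/32$, so $U_j(w^\circ)\preceq2U_j(w'^{\circ})$. Hence $U_j(w)\preceq8U_j(w')$, and each label defines a $j$-tight set. ∎
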